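\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{method}{Method}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\tF}{\widetilde{\mathcal{F}}}
\DeclareMathOperator{\rank}{rank}

\title{A short proof of the low-rank plus small-norm decomposition for a
sine-transform-based preconditioner for Riesz fractional nonlinear
Schr\"odinger equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper simplifies the analysis of a preconditioner that Chen, Yang and
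Zhang designed for Riesz fractional nonlinear Schr\"odinger equations. Their
main theorem concerns the two-dimensional problem on an $M\times M$ grid with
equal mesh sizes, $M\ge5$, and fractional order $1<\alpha<2$. It states that
replacing the Toeplitz block of a splitting preconditioner by its
sine-transform approximation changes the preconditioned matrix by a low-rank
term plus a small-norm term, with explicit bounds. We write this change as one
sum of uniformly bounded matrices, weighted by the difference coefficients,
and take the two terms to be its head and its tail. The proof is
self-contained, uses no convergence theory for the splitting, and removes a
factor $M^{1/2}$ from both norm bounds. A brief proof of the unconditional
convergence of the splitting iteration is included.
\end{abstract}

\section{Introduction}
Fractional Schr\"odinger equations describe quantum dynamics in which L\'evy
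paths take the place of Brownian ones \cite{Laskin}. Their spatial operators
are nonlocal, so implicit difference schemes lead to dense linear systems, and
preconditioning largely decides the cost of a simulation.

The model behind this paper is the Riesz fractional nonlinear Schr\"odinger
equation (RFNSE)
\begin{equation}\label{rfnse}
 \imath u_t+\sum_{l=1}^{d}\frac{\partial^\alpha u}{\partial|x_l|^\alpha}
 +\rho|u|^2u=0,\qquad u(\cdot,0)=u_0,
\end{equation}
with $\imath=\sqrt{-1}$, order $1<\alpha\le2$, and an attractive nonlinearity,
$\rho>0$. Each step of a linearly implicit scheme calls for the solution of
$(D_d-T_d+\imath I)\mathbf u=\mathbf b$, with $D_d$ diagonal and $T_d$ a
symmetric $d$-level Toeplitz matrix.

Two lines of work bear on these systems. The first approximates a Toeplitz
matrix by one that a fast transform diagonalizes. Chan and Strang \cite{CS}
analyzed circulant approximations by cutting the error into a low-rank part
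and a small-norm part. Bini and Di Benedetto \cite{BD} used the
$\tau$-matrices, which belong to the sine-transform. For discrete Riesz
derivatives, Huang et al.\ \cite{HLNS} confined the $\tau$-preconditioned
spectrum to $(1/2,3/2)$. The second line consists of alternating iterations,
such as the Hermitian and skew-Hermitian splitting of Bai, Golub and Ng
\cite{HSS} and its normal and skew-Hermitian extension \cite{NSS}.

Zhang, Yang and Chen \cite{ZYC} and Cheng and Yang \cite{CY} joined
alternating splittings to circulant approximations for one-dimensional (1D)
fractional Schr\"odinger systems. Chen, Yang and Zhang \cite{CYZ} then
introduced the Toeplitz-based anti-symmetric and normal (TBAN) preconditioner
$\cF$, and its sine-transform version $\tF$, for a real block form $\cR$ of
the above system. Their main result \cite[Theorem 4.3]{CYZ} treats the
two-dimensional (2D) case with equal mesh sizes. It gives a decomposition
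\[
 \tF^{-1}\cR=\cF^{-1}\cR+\cP+\cQ
\]
with explicit bounds for $\rank\cP$, $\|\cP\|_2$ and $\|\cQ\|_2$. Their proof,
the only one we know, estimates the two factors of
$(\tF^{-1}\cF)(\cF^{-1}\cR)$ separately. The first factor needs coefficient
bounds obtained in \cite{ZYC} from Stirling's formula with remainder, a
Gerschgorin analysis of the $\tau$-matrix, a splitting lemma in the
$\ell_\infty$-norm, and an intermediate decomposition theorem. The second
needs estimates from the convergence proof of the TBAN iteration.

Here we apply the resolvent identity to $\tF^{-1}\cR-\cF^{-1}\cR$ instead.
This gives a sum $\sum_jc_jW_j$, where the $c_j$ are the difference
coefficients and the $W_j$ share one norm bound. The triangle inequality
reduces the norm estimates to the tails $\sum_{j\ge k}|c_j|$, which telescope.
None of the five ingredients just listed is needed, and the only inequality
used for the gamma function is the convexity of $\log\Gamma$. For $1<\alpha<2$
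and an $M\times M$ grid with $M\ge5$, the outcome is Theorem~\ref{main}. It has
the rank bound of \cite{CYZ}, and norm bounds smaller by the factor $M^{1/2}$.
The place where the sum is cut is taken from \cite{CYZ}, and the idea of such a
cut goes back to \cite{CS}. The individual tools are classical and are credited
where they appear. Our contribution is the shorter route and the sharper
bounds.

Section~\ref{sec:systems} fixes the matrices. Section~\ref{sec:iteration}
recalls the TBAN iteration and proves its convergence bound.
Section~\ref{sec:precon} proves the main theorem, and Section~\ref{sec:end}
closes the paper. Since the solver is unchanged, we refer to \cite{CYZ} for
numerical experiments.

\section{The discrete linear systems}\label{sec:systems}
Restrict \eqref{rfnse} to $[a,b]^d$, $d=1,2$, with zero Dirichlet data. Take
$M\ge5$ interior points in each direction and a time step $\Delta t>0$, and put
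\[
 h=\frac{b-a}{M+1},\qquad \mu=\frac{\Delta t}{h^\alpha},\qquad
 \beta=\frac\alpha2 .
\]
The schemes described in \cite[Section 2]{CYZ} produce systems
\begin{equation}\label{system}
 (D_d-T_d+\imath I)\mathbf u=\mathbf b .
\end{equation}
The diagonal of $D_d$ holds the values of $\rho\Delta t|u|^2$ at the preceding
time level. We use only that $D_d$ is real and diagonal. Throughout,
$\|\cdot\|$ is the $\ell_2$-norm, and $\nu=\|D_d\|$.

\subsection{The 1D case}
The fractional centered difference \cite{CD} gives
$T_1=\mu[c_{p-q}]_{p,q=1}^M$, where
\begin{equation}\label{coef}
 c_k=c_{-k}=\frac{(-1)^k\Gamma(\alpha+1)}
 {\Gamma(\beta-k+1)\Gamma(\beta+k+1)} .
\end{equation}

\subsection{The 2D case}
As in the preconditioning analysis of \cite{CYZ}, both directions have mesh
size $h$. Thus $T_2=I\otimes T_1+T_1\otimes I$, with rows and columns indexed
by the grid $\{1,\dots,M\}^2$.

\section{The TBAN iteration method}\label{sec:iteration}
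With $x=(\operatorname{Im}\mathbf u;\operatorname{Re}\mathbf u)$ and
$f=(-\operatorname{Re}\mathbf b;\operatorname{Im}\mathbf b)$, the system
\eqref{system} becomes $\cR x=f$, where
\[
 \cR=\cT+\cD,\qquad
 \cT=\begin{bmatrix}0&T_d\\-T_d&0\end{bmatrix},\qquad
 \cD=\begin{bmatrix}I&-D_d\\D_d&I\end{bmatrix}.
\]
The matrices $\cT$ and $\cD-I$ are anti-symmetric, and $\|\cD-I\|=\nu$. For a
real anti-symmetric matrix $A$ and a real vector $v$ we have $v\perp Av$, so
\begin{equation}\label{pyth}
 \|(sI\pm A)v\|^2=s^2\|v\|^2+\|Av\|^2,\qquad s\in\mathbb R .
\end{equation}
In particular, $\cR$, $\omega I+\cT$ and $\omega I+\cD$ are invertible for
$\omega>0$.

\begin{method}[The TBAN iteration method \cite{CYZ}]
Choose $\omega>0$ and $x^{(0)}$. For $k=0,1,\dots$, solve
\begin{equation}\label{tban}
 \left\{\begin{aligned}
 (\omega I+\cT)x^{(k+\frac12)}&=(\omega I-\cD)x^{(k)}+f,\\
 (\omega I+\cD)x^{(k+1)}&=(\omega I-\cT)x^{(k+\frac12)}+f .
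 \end{aligned}\right.
\end{equation}
\end{method}

Eliminating the half step shows that the iteration matrix is
$\cL=I-\cF^{-1}\cR$, where
\[
 \cF=\frac1{2\omega}(\omega I+\cT)(\omega I+\cD)
\]
is the TBAN preconditioner. The next result is
\cite[Theorems 3.1 and 4.1]{CYZ}. It explains why one compares $\tF^{-1}\cR$
with $\cF^{-1}\cR$, but the proof of Theorem~\ref{main} does not use it.

\begin{theorem}\label{conv}
For every $\omega>0$ and every $x^{(0)}$, the iteration \eqref{tban} converges
to $\cR^{-1}f$, and the spectral radius of $\cL$ is at most
\[
 \sigma(\omega)=\sqrt{\frac{(\omega-1)^2+\nu^2}{(\omega+1)^2+\nu^2}}<1 .
\]
Hence each eigenvalue $\lambda$ of $\cF^{-1}\cR$ satisfies
$|\lambda-1|\le\sigma(\omega)$.
\end{theorem}

\begin{proof}
Put $\|v\|_*=\|(\omega I+\cD)v\|$, and let $v$, $w$, $\cL v$ be the errors
before, halfway through, and after one step. By \eqref{tban} and \eqref{pyth},
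\begin{equation}\label{energy}
 \|\cL v\|_*^2=\|(\omega I-\cT)w\|^2=\|(\omega I+\cT)w\|^2
 =\|(\omega I-\cD)v\|^2=\|v\|_*^2-4\omega\|v\|^2 .
\end{equation}
Since $\|v\|_*^2\le[(\omega+1)^2+\nu^2]\|v\|^2$, we get
$\|\cL v\|_*\le\sigma(\omega)\|v\|_*$ for every real $v$. Thus
$\|\cL^k\|=\mathcal O(\sigma(\omega)^k)$, which proves all the claims.
\end{proof}

\begin{remark}
This is the classical energy argument for alternating direction methods; compare
\cite{Kellogg,NSS}. The norm $\|\cdot\|_*$ also appears in
\cite[Remark 3.1]{CY}.
\end{remark}

\section{Preconditioning}\label{sec:precon}
From now on $d=2$ and $1<\alpha<2$; for $\alpha=2$ see Remark~\ref{compare}.
For $2\le j\le M-1$, let $J_j$ and $J_j'$ be the $M\times M$ matrices with ones
at the positions $(p,q)$ with $p+q=j$ and $p+q=2M+2-j$, respectively, and zeros
elsewhere. Thus $J_j$ reverses the first $j-1$ entries of a vector and
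annihilates the others, and $J_j'$ does the same with the last $j-1$ entries.
Written one anti-diagonal at a time, the $\tau$-approximations of \cite{CYZ}
are
\begin{equation}\label{tau}
 \tau(T_1)=T_1-\mu\sum_{j=2}^{M-1}c_j(J_j+J_j'),\qquad
 \tau(T_2)=I\otimes\tau(T_1)+\tau(T_1)\otimes I,
\end{equation}
and the sine-transform-based preconditioner is
\[
 \tF=\frac1{2\omega}\bigl(\omega I+\tau(\cT)\bigr)(\omega I+\cD),\qquad
 \tau(\cT)=\begin{bmatrix}0&\tau(T_2)\\-\tau(T_2)&0\end{bmatrix}.
\]
Put $\kappa=\Gamma(\alpha+1)\sin(\pi\beta)/(\pi\alpha)>0$. The constants in
the theorem of \cite{CYZ} are
\[
 \theta=\Bigl(1-\frac{1+\alpha}{5+\beta}\Bigr)^{5+\beta}e^{1+\alpha}\kappa,
 \qquad \theta_0=\sqrt2\,e^{13/12}\kappa,\qquad
 \gamma=\frac{4\Delta t\,\theta}{(b-a)^\alpha}.
\]
All we need about $\theta$ and $\theta_0$ is that $0<\theta<\kappa$, because
$1-t<e^{-t}$ for $t>0$, and that $2\theta_0>5\kappa$, because $e>5/2$.

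Firstly, we sum the tails $s_k=\sum_{j\ge k}|c_j|$. Their closed form is
standard (compare \cite[Proposition 2.1]{LLW}), and so is the use of
log-convexity to bound ratios of gamma functions \cite{Wendel}.

\begin{lemma}\label{tails}
Let $1<\alpha<2$. Then $s_1=c_0/2>3s_2$, and
$\kappa k^{-\alpha}\le s_k\le\kappa(k-1)^{-\alpha}$ for $k\ge2$.
\end{lemma}

\begin{proof}
Let $g_k=\kappa\Gamma(k-\beta)/\Gamma(k+\beta)$, so that
$g_{k+1}/g_k=(k-\beta)/(k+\beta)$. Euler's formula
$\Gamma(z)\Gamma(1-z)=\pi/\sin\pi z$ at $z=k-\beta$ turns \eqref{coef} into
\[
 -c_k=\alpha\kappa\,\frac{\Gamma(k-\beta)}{\Gamma(k+1+\beta)}=g_k-g_{k+1},
 \qquad k\ge0 .
\]
For $k\ge2$, the slope of the convex function $\log\Gamma$ over
$[k-\beta,k+\beta]$ lies between its slopes over $[k-1,k]$ and $[k,k+1]$, which
are $\log(k-1)$ and $\log k$. This says
$\kappa k^{-\alpha}\le g_k\le\kappa(k-1)^{-\alpha}$. Since $g_k\to0$ and
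$c_k<0$ for $k\ge1$, telescoping gives $s_k=g_k$ for $k\ge1$. Lastly,
$c_0=g_1-g_0=2g_1$ and $g_1/g_2=(1+\beta)/(1-\beta)>3$.
\end{proof}

Secondly, we read off a lower bound from the well-known eigenvalues of a
$\tau$-matrix \cite{BD}. We recall their derivation by odd extension
(see \cite{Martucci}).

\begin{lemma}\label{lower}
Let $1<\alpha<2$. Every eigenvalue of the symmetric matrix $\tau(T_2)$ exceeds
$\gamma$.
\end{lemma}

\begin{proof}
Let $v_p=\sin p\phi$ with $\phi=l\pi/(M+1)$, $1\le l\le M$. The $M$ vectors
$v=(v_p)_{p=1}^M$ form a basis of $\mathbb R^M$. Since $v_0=v_{M+1}=0$ and
$v_{-q}=v_{2M+2-q}=-v_q$, definition \eqref{tau} gives
\[
 [\tau(T_1)v]_p=\mu\sum_{|j|<M}c_jv_{p-j}
 =\Bigl(\mu\sum_{|j|<M}c_j\cos j\phi\Bigr)v_p,\qquad 1\le p\le M .
\]
By Lemma~\ref{tails}, this eigenvalue is at least
$\mu[c_0-2(s_1-s_M)]=2\mu s_M\ge2\Delta t\,\kappa/(Mh)^\alpha>\gamma/2$. The
eigenvalues of $\tau(T_2)$ are sums of two such numbers.
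\end{proof}

Finally, we prove the main theorem.

\begin{theorem}\label{main}
Let $d=2$, $1<\alpha<2$, $M\ge5$, $\omega>0$ and $\epsilon>0$. Put
\[
 k_0=\bigl\lceil(2\mu\theta_0/\epsilon)^{1/\alpha}\bigr\rceil+1,\qquad
 C=\frac{2[(\omega+1)^2+\nu^2]}{(\omega+1)^2\sqrt{\omega^2+\gamma^2}} .
\]
Then $\tF^{-1}\cR=\cF^{-1}\cR+\cP+\cQ$ with
$\cP,\cQ\in\mathbb R^{2M^2\times2M^2}$ such that
\begin{equation}\label{bounds}
 \rank\cP<8M(k_0-1),\qquad
 \|\cP\|<2C\mu\Bigl[\frac{c_0}2-\frac{\theta}{(M-\frac12)^\alpha}\Bigr],\qquad
 \|\cQ\|<C\epsilon .
\end{equation}
\end{theorem}

\begin{proof}
Apply $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$ to $A=\omega I+\tau(\cT)$ and
$B=\omega I+\cT$, and insert \eqref{tau}. This gives
\begin{equation}\label{sum}
 \tF^{-1}\cR-\cF^{-1}\cR=\sum_{j=2}^{M-1}c_jW_j,\qquad
 W_j=\mu X\begin{bmatrix}0&K_j\\-K_j&0\end{bmatrix}Y,
\end{equation}
where $K_j=I\otimes(J_j+J_j')+(J_j+J_j')\otimes I$ and
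\[
 X=(\omega I+\cD)^{-1}\bigl(\omega I+\tau(\cT)\bigr)^{-1},\qquad
 Y=2\omega(\omega I+\cT)^{-1}(\cT+\cD).
\]
Let $\cP$ collect the terms of \eqref{sum} with $j\le k_0$, and let $\cQ$
collect the others, if any.

For $j\le k_0$, the nonzero rows of $K_j$ are indexed by points in the four
strips of width $k_0-1\ge1$ along the sides of the grid. The strips overlap at
the corners, so their union has fewer than $4M(k_0-1)$ points. As $X$ and $Y$
do not depend on $j$, the rank bound follows.

By \eqref{pyth} and Lemma~\ref{lower},
$\|X\|\le(\omega+1)^{-1}(\omega^2+\gamma^2)^{-1/2}$. By \eqref{pyth} again,
$\omega(\omega I+\cT)^{-1}$ and
$(\omega I+\cT)^{-1}\cT=\cT(\omega I+\cT)^{-1}$ have norm at most $1$, so
$\|Y\|\le2(\omega+\|\cD\|)\le2(\omega+1+\nu)$. Also $\|K_j\|\le4$. With
$r=\nu/(\omega+1)$, the inequality $r\le\frac14+r^2$ now gives
\[
 \|W_j\|\le\frac{8\mu(1+r)}{\sqrt{\omega^2+\gamma^2}}
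 \le\frac{10\mu(1+r^2)}{\sqrt{\omega^2+\gamma^2}}=5C\mu .
\]
The triangle inequality and Lemma~\ref{tails} yield
\begin{align*}
 \|\cQ\|&\le5C\mu s_{k_0+1}\le5C\mu\kappa k_0^{-\alpha}
 <2C\mu\theta_0k_0^{-\alpha}<C\epsilon,\\
 \|\cP\|&\le5C\mu s_2=2C\mu\Bigl(3s_2-\frac{s_2}2\Bigr)
 <2C\mu\Bigl[\frac{c_0}2-\frac{\theta}{(M-\frac12)^\alpha}\Bigr].
\end{align*}
The last step uses $3s_2<c_0/2$ and
$s_2/2>\kappa4^{-\alpha}>\theta(M-\frac12)^{-\alpha}$.
\end{proof}

\begin{remark}\label{compare}
Theorem 4.3 of \cite{CYZ} asserts \eqref{bounds} with $M^{1/2}C$ in place of
$C$, for even $M>4$ and
$2^{2\alpha+1}\mu\theta_0/M^\alpha<\epsilon\le2\mu\theta_0$. At $\alpha=2$ we
have $\theta_0=0$, so no such $\epsilon$ exists. (In that case $T_1$ is
tridiagonal and $\tF=\cF$.) Theorem~\ref{main} therefore contains that theorem
in full.
\end{remark}

\begin{remark}
Removing $M^{1/2}$ makes the bound on $\cQ$ uniform in the mesh size when
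$\omega$ is fixed and $\nu$ is bounded. For example, take $\omega=1$ in
Theorem~\ref{main}. Then $C\le2+\nu^2/2$, and \eqref{energy} gives
$2\|\cL v\|\le\|\cL v\|_*\le\nu\|v\|$. Since $\tF^{-1}\cR-I=\cP+(\cQ-\cL)$,
fewer than $8M(k_0-1)$ singular values of $\tF^{-1}\cR-I$ exceed
\[
 \frac\nu2+\Bigl(2+\frac{\nu^2}2\Bigr)\epsilon .
\]
Here $\nu=\mathcal O(\Delta t)$ if the numerical solution is uniformly bounded.
As in \cite{CYZ}, $k_0$ grows in proportion to $M$ for fixed $\epsilon$ and
$\Delta t$. The remark following Theorem 4.3 in \cite{CYZ} goes on to interpret
the decomposition informally in terms of the eigenvalues of $\tF^{-1}\cR$.
That step is not part of the theorem, and we do not claim it, since the
matrices involved need not be normal.
\end{remark}

\section{Concluding remarks}\label{sec:end}
For the 2D RFNSE with equal mesh sizes, the decomposition theorem of
\cite{CYZ} follows from the single expansion \eqref{sum}. Its head factors
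through a boundary layer of the grid, which bounds the rank. Its tail is
controlled by a telescoping series, which bounds the norm. All estimates are
made directly in the $\ell_2$-norm, and this is why no factor $M^{1/2}$ arises.
It would be natural to try the same approach on the circulant-based
preconditioners of \cite{ZYC,CY}, whose analyses start from the same
two-factor product as that of \cite{CYZ}.

\end{document}
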